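# A Depth Separation for Benign Overfitting of Gradient Descent with ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent (GD) on wide ReLU networks attains minimax-optimal rates, and in that theory depth brings no advantage. We show that depth becomes decisive when training continues until the noisy labels are fitted. With any number $L\ge2$ of hidden layers and polynomial width, GD from a slightly perturbed symmetric initialization converges to zero training loss and keeps the minimax rate $n^{-2\beta/(2\beta+\gamma)}$ in fixed dimension. With one hidden layer this is impossible in the kernel regime, whatever the width, the initialization and the step sizes of the individual parameters. For full-dimensional inputs, fitting the noise in polynomially many steps forces an excess risk of at least $n^{-o(1)}$. For inputs on a great circle, it forces a constant excess risk for any number of steps. The lower bounds hold even when the regression function is zero.

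**Keywords:** Deep ReLU networks, gradient descent, benign overfitting, depth separation, neural tangent kernel

## 1. Introduction

Neural networks are often trained until they fit noisy data, and they can still predict well. This behavior is called benign overfitting [4]. The neural tangent kernel (NTK) [11] allows such questions to be studied for the network that GD actually produces.

Zhou, Wang, Lei, Ying and Zhou [22] proved that gradient methods on deep ReLU networks of polynomial width attain the minimax rate $n^{-2\beta/(2\beta+\gamma)}$ under source and capacity conditions. Smooth activations are treated in [23]. These results rely on early stopping. For the standard ReLU NTK of fixed depth, training to interpolation is inconsistent in fixed dimension [10, 16].

**Motivation.** Depth plays no positive role in these results. The standard deep and shallow ReLU kernels have the same eigenvalue decay [6]. Moreover, under the symmetric initialization of [22], every layer below the last hidden layer starts with zero gradient, so the limiting kernel comes from one trained layer. This raises the following question.

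> *Is there a generalization guarantee in the kernel regime that GD achieves with a deep ReLU network and cannot achieve with any shallow one?*

We show that optimal generalization at zero training loss is such a guarantee. The lower layers, which are idle in [22], are the ones that fit the noise.

| Work | Model | Fits the noise | Excess risk |
|---|---|---|---|
| [22] | deep ReLU network, early stopping | no | minimax up to logarithms |
| [10] | standard ReLU NTK, fixed depth | yes | $\ge c$ |
| [10] | spiky-smooth kernel | yes | minimax up to logarithms |
| Theorem 4 | ReLU network, $L\ge2$, polynomial width | yes | minimax |
| Theorem 8(a) | every ReLU tangent model with $L=1$, full-dimensional inputs, polynomial time | yes | $\ge n^{-o(1)}$ |
| Theorem 8(b) | every ReLU tangent model with $L=1$, great circle, any time | yes | $\ge c$ |

*Table 1: Least squares regression in fixed dimension. $L$ is the number of hidden layers.*

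**Main contributions.**

- We prove a lower bound for all one-hidden-layer ReLU networks in the kernel regime at once. The width, the initial parameters and one step size per parameter may be chosen freely, with knowledge of $n$ and of the data distribution.
- We prove that two hidden layers suffice. We keep the architecture of [22], replace its identical pairs of neurons by highly correlated pairs, and give the lower layers a larger step size. GD then interpolates and is minimax optimal.

### 1.1 Technical Novelty

*Deep networks.* When paired neurons are nearly identical, their contributions to the lower layers cancel except on a thin slab where their activations differ. The kernel of the lower layers is therefore a narrow spike along the diagonal. It acts as a ridge penalty on the sample and is negligible at most test points.

*Shallow networks.* An arbitrary shallow kernel has no symmetry and no prescribed spectrum. We use an approximation property of single neurons instead (Proposition 6). Every $n$-dimensional function space can be replaced by a moderately larger one that reduces the approximation error of *every* neuron by a prescribed factor. Benign overfitting forbids such a reduction.

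The difficulty is that the errors can have very different sizes in different parts of the input space. The property must therefore survive the deletion of an arbitrary set. We obtain this from a pointwise inequality for sums of neurons and a Kakeya-type maximal inequality.

### 1.2 Other Related Work

Lower bounds for kernel interpolation are known for Laplace, Sobolev and shift-invariant kernels, and for standard NTKs [5, 7, 10, 15, 16, 20]. Each assumes a specific form or spectrum of the kernel. Minimum-norm univariate networks are studied in [12, 14]. Classical depth separations, such as [9], concern approximation.

The idea that a narrow spike imitates a ridge penalty in fixed dimension is due to Haas et al. [10] and Beaglehole et al. [5]. Haas et al. realize it by modifying the activation. Park et al. [19] use a localized initialization of two-layer networks; see Section 5. Zhang et al. [21] observed that duplicating the last hidden layer removes the kernel of the lower layers.

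## 2. Problem Formulation

Let $\rho$ be a distribution on $S^{d-1}\times[-1,1]$, $d\ge2$, with input marginal $\rho_x$ and regression function $f_\rho$. Let $(x_i,y_i)_{i=1}^n$ be an i.i.d. sample, and put $\mathcal L_S(f)=\frac1{2n}\sum_i(y_i-f(x_i))^2$. The excess risk is $\frac12\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_x)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm. Positive constants $c,C$ may change from line to line.

With $\sigma(u)=\max(u,0)$, even width $m$, $c_m=\sqrt{2/m}$ and $L\ge2$, the deep network of [22] is
$$f_W(x)=a^\top c_m\sigma\big(W^L\cdots c_m\sigma(W^1x)\big).$$
We write $\partial_\ell$ for the gradient in $W^\ell$, with $\sigma'(0)=1$.

**Definition 1 (Deep GD).** The entries of $W^1(0),\dots,W^{L-1}(0)$ are i.i.d. $N(0,1)$. For $r\le m/2$, rows $r$ and $r+m/2$ of $W^L(0)$ are
$$w_r\quad\text{and}\quad w_r\cos\varepsilon+w_r'\sin\varepsilon,$$
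where $w_r,w_r'$ are independent standard Gaussian vectors and $\varepsilon\in(0,1]$. The output weights are fixed. For $r\le m/2$ they are independent random signs, and $a_{r+m/2}=-a_r$. GD on $\mathcal L_S$ uses step size $\eta=1/5$ for $W^L$. For the lower layers it uses step size $\kappa\eta\,\mathbb 1\{k\ge T_0\}$ at iteration $k$.

The choice $\varepsilon=0$ would give the initialization of [22]. When $T_0=0$, the algorithm is equivalent to GD with a single constant step size. By homogeneity, it suffices to multiply the initial lower layers by $\kappa^{-1/(2L)}$, multiply $W^L(0)$ by $\kappa^{(L-1)/(2L)}$, and use the step size $\eta\kappa^{(L-1)/L}$.

Let $\theta_0$ be the angle between $x$ and $x'$, and define
$$q(\theta)=1-\theta/\pi,\qquad \cos\theta_\ell=\pi^{-1}\sin\theta_{\ell-1}+q(\theta_{\ell-1})\cos\theta_{\ell-1}.$$
The NTK of [22] is $K(x,x')=q(\theta_{L-1})\cos\theta_{L-1}$. Let $\mathbf L$ be its integral operator on $L^2(\rho_x)$.

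**Definition 2 (Shallow tangent model).** Let $f_0(x)=\sum_ra_r\sigma(\langle w_r,x\rangle)$ have any finite width and any parameters with $w_r\ne0$. Give each scalar parameter its own nonnegative step size. These choices may depend on $n$ and $\rho$, and they may be random, but they are independent of the sample. GD on the linearization at $f_0$ is
$$f_{k+1}=f_k+\frac1n\sum_{i=1}^n\big(y_i-f_k(x_i)\big)H(\cdot,x_i),\qquad H(x,x')=\sum_bF_b(x)F_b(x').\tag{1}$$
Here $F_b$ is the derivative in parameter $b$ times the square root of its step size. We impose the usual step size restriction $H(x,x)\le1$.

Every $F_b$ has the form $F_{w,v}(x)=\langle v,x\rangle\mathbb 1\{\langle w,x\rangle\ge0\}$ with $w\in S^{d-1}$ and $v\in\mathbb R^d$. We call such functions *features*.

The first two assumptions are those of [22]. The third is a quantitative absence of atoms; compare [10].

**Assumption 1 (Effective dimension).** For some $\gamma\in(0,1]$, $\operatorname{tr}(\mathbf L(\mathbf L+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.

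**Assumption 2 (Source condition).** For some $\beta>0$, $f_\rho=\mathbf L^\beta g_\rho$ with $\|g_\rho\|_\rho\le B$.

**Assumption 3 (Small balls).** For some $\nu>0$ and $c_\nu\ge1$, independent $x,x'\sim\rho_x$ satisfy $\mathbb P(\|x-x'\|\le r)\le c_\nu r^\nu$ for all $r>0$.

The last assumption is used for the lower bound. It implies Assumption 3.

**Assumption 4 (Full-dimensional inputs).** One of the following holds.

(i) $\rho_x$ has a density on $S^{d-1}$ that is bounded above and away from zero.

(ii) $x=(z,1)/\|(z,1)\|$, where $z$ has such a density on a convex body $\Omega\subset\mathbb R^{d-1}$.

In case (ii), the last coordinate gives every neuron a bias.

## 3. Main Results

### 3.1 Optimal Rates for Interpolating Deep Networks

Define $\theta^\varepsilon$ by $\cos\theta^\varepsilon=\cos\varepsilon\cos\theta_{L-1}$, and put
$$K^\varepsilon(x,x')=\big[q(\theta_{L-1})-q(\theta^\varepsilon)\cos\varepsilon\big]\sum_{\ell=0}^{L-2}\cos\theta_\ell\prod_{j=\ell}^{L-2}q(\theta_j).$$
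Its diagonal value is $h=(L-1)(1-q(\varepsilon)\cos\varepsilon)\ge(L-1)\varepsilon/\pi$. We first identify $K^\varepsilon$ as the kernel of the lower layers.

**Proposition 1.** *There is an absolute constant $\iota>0$ with the following property. Let $m$ exceed an absolute constant, let $d,L\le m^\iota$, and fix $x,x'$. With probability at least $1-\exp(-m^\iota)$, at initialization,*
$$\big|\langle\partial_Lf(x),\partial_Lf(x')\rangle-K(x,x')\big|+\Big|\sum_{\ell<L}\langle\partial_\ell f(x),\partial_\ell f(x')\rangle-K^\varepsilon(x,x')\Big|\le m^{-1/10}.$$
*Moreover,*
$$|K^\varepsilon(x,x')|\le h\min\big\{1,\ \pi L\varepsilon/\|x-x'\|\big\}.\tag{2}$$

Given $n\ge2$, $\lambda\in[1/n,1]$ and $\delta\in(0,1)$, we choose
$$\kappa=\frac{n\lambda}h,\qquad r_*=\Big(\frac{\delta}{10c_\nu n^6}\Big)^{1/\nu},\qquad 0<\varepsilon\le\frac{\delta r_*}{10Ln^4},\qquad m\ge(d/\varepsilon)^{C_0},\tag{3}$$
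where $C_0$ is a large absolute constant. For the largest admissible $\varepsilon$, the required width is polynomial in $n,d,L,1/\delta$.

Let $\hat K=(K(x_i,x_j)/n)_{ij}$, $\mathbf k_x=(K(x,x_i))_i$ and $\mathbf y=(y_i)_i$. We compare the network with the kernel estimator
$$g(x)=\frac1n\mathbf k_x^\top\mathcal G(\hat K)\mathbf y,\qquad \mathcal G(u)=\eta\sum_{k<T_0}(1-\eta u)^k+\frac{(1-\eta u)^{T_0}}{u+\lambda}.$$
For $T_0=0$, this is kernel ridge regression.

**Proposition 2.** *Suppose that Assumption 3 and (3) hold, and that $T_0\le\lceil1/\lambda\rceil$. With probability at least $1-\delta/2$, the weights $W(k)$ converge and, for all $k$,*
$$\mathcal L_S(f_{W(k)})\le Ce^{-\lambda k/5},\qquad \|f_{W(k)}-g\|_\rho\le C\big(n^{-1/2}+ne^{-\lambda k/10}\big),$$
*where $C$ is absolute.*

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold with $2\beta+\gamma>1$. Let $\lambda=n^{-1/(2\beta+\gamma)}$. Take $T_0=0$ if $\beta\le1$, and $T_0=\lceil1/\lambda\rceil$ otherwise. With probability at least $1-\delta/2$,*
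$$\|g-f_\rho\|_\rho^2\le Cn^{-\frac{2\beta}{2\beta+\gamma}}\log^4(12/\delta),$$
*where $C$ depends only on $\beta,\gamma,B,c_\gamma$ and $\|\mathbf L\|_{op}$.*

These propositions combine to give the positive half of the separation.

**Theorem 4.** *Let $L\ge2$, and suppose that Assumptions 1–3 hold with $2\beta+\gamma>1$. Choose $\lambda,T_0$ as in Proposition 3 and $\kappa,\varepsilon,m$ as in (3). With probability at least $1-\delta$, GD converges to a network that interpolates the sample, and for every $T\in[20\lambda^{-1}\log n,\infty]$,*
$$\mathcal L_S(f_{W(T)})\le Ce^{-\lambda T/5},\qquad \|f_{W(T)}-f_\rho\|_\rho^2\le Cn^{-\frac{2\beta}{2\beta+\gamma}}\log^4(12/\delta).$$

**Discussion of existing work.** The rate is the minimax rate [8] that [22] obtains by early stopping. Here it persists as $T\to\infty$, and $\kappa$ replaces the stopping time as the tuning parameter. In contrast to [10], the activation is the unmodified ReLU and the theorem concerns the trained finite network.

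### 3.2 Lower Bounds for Shallow Networks

Fix a kernel $H$ as in (1), points $x_1,\dots,x_{n-1}$ and a number $\mu>0$. Let $\mathbf H_-$ be the Gram matrix of these points, and let $\mathbf h_x=(H(x,x_i))_{i<n}$. Define
$$R(x,x')=H(x,x')-\mathbf h_x^\top(\mathbf H_-+\mu)^{-1}\mathbf h_{x'},\qquad s(x)=R(x,x),\qquad \phi_{x'}(x)=\frac{R(x,x')}{s(x')+\mu}.$$
If $x'$ is added as the $n$th input, then $\phi_{x'}$ is the coefficient of its label in ridge regression with penalty $\mu$. Consider the alternative
$$\rho_x\{x':s(x')\le\mu\}\ge p\qquad\text{or}\qquad\rho_x\{x':n\|\phi_{x'}\|_\rho^2\ge\omega\}\ge\omega.\tag{4}$$
In the first case, many labels are not fitted. In the second, fitting a label noticeably changes the predictions elsewhere.

Throughout this subsection we assume $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$.

**Proposition 5.** *Let $p,\omega\in(0,1]$ and $\mu=pn/(32T)$. Suppose that (4) holds for all $H$ and all $x_1,\dots,x_{n-1}$ in the support of $\rho_x$. Then, with $c=c(p,\sigma_0)$, every shallow tangent model satisfies*
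$$\mathbb P\big(\mathcal L_S(f_T)\ge c\big)\ge c\qquad\text{or}\qquad\mathbb P\big(\|f_T-f_\rho\|_\rho^2\ge c\omega^2\big)\ge c\omega.$$

The next proposition is the main step. We write $\operatorname{dist}_A$ for the $L^2$ distance over a set $A$.

**Proposition 6.** *Suppose that Assumption 4 holds. Let $J\ge2$ be an integer, let $t\in(0,1/2]$, and put $D=J^C$ for a suitable $C=C(\rho_x)\ge1$. For every measurable set $\mathcal B$ and every subspace $U\subset L^2(\rho_x)$ of dimension at most $n$, there are a set $E\supset\mathcal B$ and a subspace $U'$ with*
$$\rho_x(E)\le D\big(\rho_x(\mathcal B)+t\big),\qquad\dim U'\le Dt^{-2d}n,$$
*such that every feature $F$ satisfies*
$$\operatorname{dist}^2_{E^c}(F,U')\le D\Big(t\operatorname{dist}^2_{\mathcal B^c}(F,U)+2^{-J}\|F\|_\rho^2\Big).$$

**Proposition 7.** *(a) Suppose that Assumption 4 holds and that $\mu\ge e^{-\Lambda}$ with $\Lambda\ge3$. Then (4) holds with $p=1/2$ and $\omega=\exp(-C\sqrt{\Lambda\log\Lambda})$, where $C=C(\rho_x)$.*

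*(b) Suppose that $\rho_x$ is uniform on a great circle containing $x_1,\dots,x_{n-1}$. Then (4) holds for every $\mu>0$, with absolute constants $p$ and $\omega$.*

Propositions 5 and 7 give the negative half of the separation.

**Theorem 8.** *For every shallow tangent model, every $n$ and every $T\ge3$,*
$$\mathbb P\big(\mathcal L_S(f_T)\ge c\big)\ge c\qquad\text{or}\qquad\mathbb P\big(\|f_T-f_\rho\|_\rho^2\ge\omega_T\big)\ge\omega_T$$
*holds in each of the following cases. The constants $c,C$ depend only on $\rho_x$ and $\sigma_0$.*

*(a) Assumption 4 holds, and $\omega_T=\exp(-C\sqrt{\log T\log\log T})$.*

*(b) $\rho_x$ is uniform on a great circle, and $\omega_T=c$.*

**Corollary 9 (Depth separation).** *Suppose that Assumptions 1, 2 and 4 hold with $\beta\le1$ and $2\beta+\gamma>1$.*

*(a) With two hidden layers, polynomial width and constant step sizes, $o(n)$ steps of GD give training loss $O(n^{-4})$ and excess risk $O(n^{-2\beta/(2\beta+\gamma)}\log^4n)$, with probability at least $1-1/n$.*

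*(b) Fix $\alpha>0$. Suppose that shallow tangent models reach training loss $o(1)$ and excess risk at most $n^{-\alpha}$ in $T_n$ steps, with probability at least $1-n^{-\alpha}$. Then $T_n\ge n^{c\log n/\log\log n}$ for all large $n$, where $c=c(\alpha,\rho_x,\sigma_0)$.*

On a great circle, Theorem 4 still applies. Theorem 8(b) shows that there the training loss and the excess risk of shallow tangent models cannot both tend to zero, however long they are trained.

**Discussion of existing work.** The lower bounds of [10, 15, 16] cover the NTK of a standard initialization. They leave open whether another initialization or other step sizes could help. Theorems 4 and 8 show that the answer depends on depth. Both apply to $f_\rho=0$, so the separation does not come from approximation power.

## 4. Proofs of the Main Results

Section 4.1 analyzes the deep network near initialization. Section 4.2 collects lemmas about features. Sections 4.3 and 4.4 prove the results for deep and shallow networks.

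### 4.1 Proof for Concentration of the NTK

We adapt the sparse perturbation method of [1] and the conditioning method of [2] to correlated pairs.

Put $Q=m^\iota$. The symbol $\tilde O(u)$ denotes a quantity bounded by $Q^Cu$, where $C$ is absolute and independent of $\iota$. At the end we take $\iota$ so small that all these factors are below $m^{1/100}$. The estimates of this subsection hold simultaneously with probability at least $1-e^{-Q}$.

For an input $x$, set $o^0=x$, $b^L=a$ and
$$z^\ell=W^\ell o^{\ell-1},\quad D^\ell=\operatorname{diag}\mathbb 1\{z^\ell\ge0\},\quad o^\ell=c_mD^\ell z^\ell,\quad g^\ell=c_mD^\ell b^\ell,\quad b^{\ell-1}=(W^\ell)^\top g^\ell.$$
Then $\partial_\ell f=g^\ell(o^{\ell-1})^\top$. A subscript $0$ denotes the value at initialization. Let $A^\ell=c_mD_0^\ell W_0^\ell$ and $A^{k:j}=A^k\cdots A^{j+1}$, with $A^{j:j}=I$.

**Lemma 10.** *In the setting of Proposition 1, with probability at least $1-e^{-Q}$, we have $c_m\|W_0^\ell\|_{op}\le C$ for all $\ell$, and*
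$$\|\partial f_W(x)-\partial f_{W(0)}(x)\|\le m^{-1/10}\qquad\text{whenever }\|W-W(0)\|\le Q.$$

*Proof.* The first claim is the standard bound for Gaussian matrices, applied to the two halves of $W_0^L$ separately.

*Estimates at initialization.* Condition on the layers below $\ell$, and suppose $o_0^{\ell-1}\ne0$. For a fixed unit vector $u$, the variable $\|A^\ell u\|^2$ has mean one by Gaussian symmetry. Grouping rows in pairs makes it an average of $m/2$ independent subexponential variables. By Bernstein's inequality, it deviates from one by more than $\xi\le1$ with probability at most $2e^{-cm\xi^2}$. In particular, $\|o_0^\ell\|=1+\tilde O(m^{-1/2})$ for all $\ell$.

Now take $\xi=1/L$ and a union bound over $1/2$-nets of the unit vectors on each support of size $\lfloor m/Q^4\rfloor$. This gives $\|A^{k:j}u\|\le4\|u\|$ for all vectors with such supports. Splitting an arbitrary vector into at most $2Q^4$ blocks yields
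$$\|A^{k:j}\|_{op}=\tilde O(1),\qquad 1\le j\le k\le L.\tag{5}$$

Call a vector *sparse* if it has at most $m^{3/4}$ nonzero entries. Uniformly over sparse unit vectors $u,u'$,
$$|u'^\top c_mW_0^kA^{k-1:j}u|=\tilde O(m^{-1/8}),\qquad|\langle b_0^j,u\rangle|=|a^\top A^{L:j}u|=\tilde O(m^{3/8}).\tag{6}$$
Indeed, given the lower layers, the first variable is Gaussian with variance $\tilde O(1/m)$. Given the weights, the second is a Rademacher sum with variance $\tilde O(1)$. A union bound over nets of logarithmic size $\tilde O(m^{3/4})$ proves (6).

Finally, by Chernoff's bound, at most $Cm^{2/3}$ entries of $z_0^\ell$ have modulus below $m^{-1/3}$.

*Forward pass.* Put $\Delta^\ell=W^\ell-W_0^\ell$, $\hat D^\ell=D^\ell-D_0^\ell$ and $p^\ell=c_m\hat D^\ell z^\ell$. Then
$$o^\ell-o_0^\ell=\sum_{j=1}^{\ell}A^{\ell:j}\big(c_mD_0^j\Delta^jo^{j-1}+p^j\big),\qquad z^\ell-z_0^\ell=\Delta^\ell o^{\ell-1}+W_0^\ell(o^{\ell-1}-o_0^{\ell-1}).$$
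We show by induction that the diagonal of $\hat D^\ell$ is sparse, that $\|p^\ell\|\le p_*:=Q^{C_1}m^{-1/2}$, and that $\|o^\ell\|\le2$.

If this holds below $\ell$, then $\|z^\ell-z_0^\ell\|=\tilde O(1)$. The number of sign changes in layer $\ell$ is therefore at most $m^{2/3}(C+\|z^\ell-z_0^\ell\|^2)\le m^{3/4}$. At a sign change, $|z_r^\ell|\le|z^\ell_r-z^\ell_{0,r}|$. Hence (5) and (6) give
$$\|p^\ell\|\le c_m\|\hat D^\ell(z^\ell-z_0^\ell)\|\le Q^{C_2}m^{-1/2}+\tilde O(m^{-1/8})\,p_*,$$
where $C_2$ does not depend on $C_1$. Taking $C_1=C_2+1$ gives $\|p^\ell\|\le p_*$. It follows that $\|o^\ell-o_0^\ell\|=\tilde O(m^{-1/2})$, which closes the induction.

*Backward pass.* Similarly,
$$b^j-b_0^j=\sum_{k>j}(A^{k-1:j})^\top c_m\big((\Delta^k)^\top D^kb^k+(W_0^k)^\top\hat D^kb^k\big).$$
Assume that $\|b^k-b_0^k\|\le\sqrt m$ and $\|\hat D^kb^k\|\le b_*:=Q^{C_3}m^{3/8}$ for all $k>j$. By (5), $\|b^j-b_0^j\|=\tilde O(b_*)\le\sqrt m$. By (6),
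$$\|\hat D^jb^j\|\le Q^{C_4}m^{3/8}+\tilde O(m^{-1/8})\,b_*,$$
where $C_4$ does not depend on $C_3$. Taking $C_3=C_4+1$ closes this downward induction. Thus $\|g^\ell-g_0^\ell\|=\tilde O(m^{-1/8})$. Since $\|g_0^\ell\|=\tilde O(1)$, the lemma follows. ∎

**Proof of Proposition 1.** All quantities are at initialization, and primes refer to $x'$. The map $\cos\theta_{\ell-1}\mapsto\cos\theta_\ell$ is $1$-Lipschitz. Applying Bernstein's inequality layer by layer gives
$$\langle o^\ell,o'^\ell\rangle=\cos\theta_\ell+\tilde O(m^{-1/2}).$$
Since $\arccos$ is $1/2$-Hölder, we also obtain $c_m^2\operatorname{tr}(D^\ell D'^\ell)=q(\theta_{\ell-1})+\tilde O(m^{-1/4})$. This proves the estimate for layer $L$.

The columns of $W^\ell$ are i.i.d. $N(0,\Gamma_\ell)$. Here $\Gamma_\ell=I$ for $\ell<L$, while $\Gamma_L$ has additional entries $\cos\varepsilon$ at the paired indices. The probability that a neuron is active at $x$ and its partner is active at $x'$ is $q(\theta^\varepsilon)/2+\tilde O(m^{-1/4})$. Partners have opposite output signs, so
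$$\langle g^L,\Gamma_Lg'^L\rangle=q(\theta_{L-1})-q(\theta^\varepsilon)\cos\varepsilon+\tilde O(m^{-1/4}).$$

Let $\Pi_\ell$ be the projection onto the span of $o^{\ell-1}$ and $o'^{\ell-1}$. The two forward passes involve $W^\ell$ only through $W^\ell\Pi_\ell$. We may therefore write $W^\ell(I-\Pi_\ell)=\tilde W^\ell(I-\Pi_\ell)$, where the $\tilde W^\ell$ are fresh copies that are independent of one another, of $a$ and of the forward passes. For $\ell\ge2$,
$$b^{\ell-1}=(\tilde W^\ell)^\top g^\ell+\Pi_\ell(A^{L:\ell-1})^\top a-\Pi_\ell(\tilde W^\ell)^\top g^\ell.$$
The second term has norm $\tilde O(1)$ by (5) and Hoeffding's inequality in $a$. So does the third, because it is conditionally Gaussian in at most two dimensions.

Given the forward passes and the upper layers, the first term has i.i.d. Gaussian entries. Their covariance with the corresponding entries for $x'$ is $\langle g^\ell,\Gamma_\ell g'^\ell\rangle$. Bernstein's inequality now gives
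$$\langle g^{\ell-1},g'^{\ell-1}\rangle=q(\theta_{\ell-2})\langle g^\ell,\Gamma_\ell g'^\ell\rangle+\tilde O(m^{-1/4}).$$
The errors accumulate additively because $q\le1$. Multiplying by the forward inner products and summing over the layers gives $K^\varepsilon$.

It remains to prove (2). Write $\theta=\theta_{L-1}\le\pi/2$. The sum in $K^\varepsilon$ has modulus at most $L-1$, and the bracket equals
$$(\theta^\varepsilon-\theta)/\pi+(1-\cos\varepsilon)q(\theta^\varepsilon).$$
Since $\max(\theta,\varepsilon)\le\theta^\varepsilon\le\theta+\varepsilon$, we get $|K^\varepsilon|\le h$. Also, $(\theta^\varepsilon-\theta)\sin\theta\le\cos\theta-\cos\theta^\varepsilon\le\frac12\varepsilon^2\cos\theta$. The bracket is therefore at most $\varepsilon^2/\theta$, and $|K^\varepsilon|\le h\pi\varepsilon/\theta$.

Let $\chi_\ell=\sin(\theta_\ell/2)$. We have $1-\cos\theta_\ell=\int_0^{\theta_{\ell-1}}q(u)\sin u\,du$. Thus $\chi_\ell^2/\chi_{\ell-1}^2$ is the sine-weighted average of the decreasing function $q$ over $[0,\theta_{\ell-1}]$, and
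$$\chi_\ell^2/\chi_{\ell-1}^2\ge\max\{1-\chi_{\ell-1},\,1/2\}\ge(1+\chi_{\ell-1})^{-2}.$$
Hence $1/\chi_\ell\le1/\chi_{\ell-1}+1$, and $\theta\ge2\chi_{L-1}\ge\|x-x'\|/L$. ∎

### 4.2 Useful Lemmas

In this subsection, measures $|A|$, function norms and distances refer to the uniform probability on $S^{d-1}$. Constants depend only on $d$. Define
$$G_{w,v}(x)=\langle v,x\rangle\operatorname{sgn}\langle w,x\rangle,\qquad\operatorname{Sl}(w,r)=\{x:|\langle w,x\rangle|<r\},$$
$$\mathcal E_r(w,v)=r\|v^\perp\|^2+r^3\langle v,w\rangle^2,\qquad v^\perp=v-\langle v,w\rangle w.$$
Almost everywhere, $2F_{w,v}-G_{w,v}$ is linear.

For $r\le1$ we have $|\operatorname{Sl}(w,r)|\le Cr$, and $\langle v,x\rangle^2\le2\mathcal E_r(w,v)/r$ on this slab. Consequently, if $\|w-w'\|\le r$, then $G_{w,v}-G_{w',v}$ vanishes almost everywhere outside $\operatorname{Sl}(w,r)$, and
$$\|G_{w,v}-G_{w',v}\|^2\le C\mathcal E_r(w,v).\tag{7}$$

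Call $w_1,\dots,w_k$ *$r$-separated* if $\|w_b\pm w_{b'}\|\ge r$ for $b\ne b'$. Part (a) of the next lemma is a separation bound of the kind used in scattered data interpolation [18].

**Lemma 11.** *Let $r=2^{-j}$ with $j\ge1$, and let $f=\sum_{b=1}^kG_{w_b,v_b}$ with $r$-separated $w_b$. Then:*

*(a) $\sum_b\mathcal E_r(w_b,v_b)\le C\|f\|^2$.*

*(b) For all $x$ outside a null set that depends only on the $w_b$,*
$$f(x)^2\le Cj\|f\|^2\sum_{i=0}^j2^ik_i(x),\qquad k_i(x)=\#\{b:x\in\operatorname{Sl}(w_b,2^{-i})\}.$$

*Proof.* The cosine transform $\chi\mapsto\int|\langle\cdot,x\rangle|\chi(x)\,dx$ multiplies spherical harmonics of even degree $l$ by nonzero numbers of modulus comparable to $(1+l)^{-d/2-1}$ [3, Appendix D]. Every smooth even function $\Psi$ is therefore the transform of some $\chi$ with $\|\chi\|\le C\|\Psi\|_{H^{d/2+1}}$.

Differentiating the $1$-homogeneous extension of $\Psi$ in the direction $v_b$ gives
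$$\langle G_{w_b,v_b},\chi\rangle=\mathcal D_b\Psi:=\langle v_b,w_b\rangle\Psi(w_b)+\langle v_b^\perp,\nabla\Psi(w_b)\rangle.$$
For $\varrho\in(0,1]$ we have $(1+l)^{d/2+1}\le C\varrho^{-d/2-1}(1+(\varrho l)^{2d})$. With $\Delta_S$ the spherical Laplacian, it follows that
$$\Big|\sum_b\mathcal D_b\Psi\Big|\le C\|f\|\,\varrho^{-d/2-1}\big(\|\Psi\|+\varrho^{2d}\|\Delta_S^d\Psi\|\big).\tag{8}$$
Call a smooth function *$\varrho$-smooth* if its derivatives of each order $l\le2d$ are bounded by $C\varrho^{-l}$. Write $\mathcal E_b=\mathcal E_r(w_b,v_b)$.

(a) Choose an even $r$-smooth bump $\Psi_b$ supported within distance $r/3$ of $\pm w_b$. Prescribe at $w_b$ the value $\operatorname{sgn}\langle v_b,w_b\rangle$ and the gradient $v_b^\perp/(r\|v_b^\perp\|)$, or gradient zero if $v_b^\perp=0$. Then $\mathcal D_b\Psi_b\ge r^{-3/2}\mathcal E_b^{1/2}$.

The supports are disjoint, and each has measure at most $Cr^{d-1}$. Applying (8) to $\sum_b\mathcal E_b^{1/2}\Psi_b$ with $\varrho=r$ gives
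$$r^{-3/2}\sum_b\mathcal E_b\le C\|f\|\,r^{-3/2}\Big(\sum_b\mathcal E_b\Big)^{1/2}.$$

(b) Let $0<|\langle w_b,x\rangle|<1$ for all $b$, and put $\Psi^x(w)=|\langle w,x\rangle|$. Then $f(x)=\sum_b\mathcal D_b\Psi^x$. Fix a smooth even function $\zeta$ that equals one on $[-1/2,1/2]$ and is supported in $(-1,1)$. Set $\zeta_0=1$ and $\zeta_i(w)=\zeta(2^i\langle w,x\rangle)$ for $i\ge1$. Decompose
$$\Psi^x=\sum_{i=0}^{j-1}(\zeta_i-\zeta_{i+1})\Psi^x+\zeta_j\Psi^x.$$

With $\varrho=2^{-i}$, the $i$th piece is $\varrho$ times an even $\varrho$-smooth function. It vanishes near every $w_b$ that is not counted by $k_i(x)$. Multiply it by an even $\varrho$-smooth cutoff that equals one near the counted points $\pm w_b$ and is supported within distance $3\varrho$ of them. This changes none of the values $\mathcal D_b$, and it leaves a support of measure at most $Ck_i(x)\varrho^{d-1}$. By (8), the piece contributes at most $C\|f\|(2^ik_i(x))^{1/2}$.

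For the last piece,
$$|\mathcal D_b(\zeta_j\Psi^x)|\le C(\mathcal E_b/r)^{1/2}\,\mathbb 1\{x\in\operatorname{Sl}(w_b,r)\}.$$
By (a) and the Cauchy–Schwarz inequality, it contributes at most $C\|f\|(2^jk_j(x))^{1/2}$. Summing the $j+1$ contributions proves (b). ∎

We next use a theorem of Katz [13]. For any set of $N\ge2$ directions in the plane, the maximal operator over centered line segments in those directions has norm at most $C\log N$ on $L^2(\mathbb R^2)$.

**Lemma 12.** *Let $\alpha\in(0,1]$, $J\ge2$ and $\mathcal B\subset S^{d-1}$. Let $E$ be the union of all slabs $\operatorname{Sl}(w,r)$ with $2^{-J}\le r\le1$ and $|\mathcal B\cap\operatorname{Sl}(w,r)|>\alpha r$. Then $|E|\le C\alpha^{-2}J^{2d-2}|\mathcal B|$.*

*Proof.* For $A\subset S^{d-1}$, let $\hat A=\{ux:x\in A,\ 0<u\le1\}$. Take one of the slabs and a point $z$ of its cone. Suppose that $w_d$ is a coordinate of $w$ of largest modulus; the other $d-1$ cases are symmetric. For $i<d$, choose $\vartheta_i\in2^{-J}\mathbb Z\cap[-1,1]$ within $2^{-J}$ of $-w_i/w_d$. The cone over the slab is contained in
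$$\Big\{z+\sum_{i<d}u_i(e_i+\vartheta_ie_d)+u_de_d:\ |u_i|\le2\ (i<d),\ |u_d|\le Cr\Big\}.$$
This parallelepiped has volume $Cr$, so the average of $\mathbb 1_{\hat{\mathcal B}}$ over it is at least $c\alpha$.

The average is at most $M_1\cdots M_d\mathbb 1_{\hat{\mathcal B}}(z)$. Here $M_d$ is the maximal operator along $e_d$, and $M_i$ for $i<d$ is the maximal operator over the $2^{J+1}+1$ directions $e_i+\vartheta e_d$. By Katz's theorem and Fubini's theorem, the composition has $L^2(\mathbb R^d)$ norm at most $CJ^{d-1}$. Chebyshev's inequality now bounds the volume of $\hat E$. ∎

**Lemma 13.** *There is $c_1>0$ with the following property. Let $J\ge2$, $\alpha=c_1J^{-2}$ and $t\in(0,1/2]$. Let $\mathcal B,\mathcal B_0\subset S^{d-1}$, and let $\dim U\le n$ with $n\ge1$. Then there are a set $E$ and a subspace $U'$ with $|E|\le CJ^{2d+2}|\mathcal B|$ and $\dim U'\le CJt^{1-d}n$ such that*
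$$\operatorname{dist}^2_{E^c}(G_{w,v},U')\le Ct\operatorname{dist}^2_{(\mathcal B\cup\mathcal B_0)^c}(G_{w,v},U)+C2^{-J}\|v\|^2$$
*for every $v$ and every $w$ that satisfies $|\mathcal B_0\cap\operatorname{Sl}(w,r)|\le\alpha r$ for all $r\le1$.*

*Proof.* Take $E$ from Lemma 12, and call the slabs in that union *heavy*. Put $A=(\mathcal B\cup\mathcal B_0)^c$. We consider only $v\ne0$ and normals $w$ as in the statement.

Fix a small constant $c_2$. Call $(w,v)$ *resolved at level* $j\in\{1,\dots,J\}$ if
$$\operatorname{dist}_A^2(G_{w,v},U)\le c_2\,\mathcal E_{2^{-j}}(w,v)$$
and none of the slabs $\operatorname{Sl}(w,2^{-i})$, $0\le i\le j$, is heavy. By convention, every pair is resolved at level $0$.

*Counting resolved pairs.* Suppose that $k\ge4n$ pairs are resolved at level $j\ge1$ and have $2^{-j}$-separated normals. Write $G_b$ and $\mathcal E_b$ for their functions and their values of $\mathcal E_{2^{-j}}$. By Lemma 11(a), the span $\mathcal V$ of the $G_b$ has dimension $k$. If $\Pi$ is the projection onto $\mathcal V$, then Lemma 11(b) gives
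$$\operatorname{tr}(\Pi\mathbb 1_{A^c}\Pi)=\int_{A^c}\ \sup_{f\in\mathcal V,\,\|f\|=1}f(x)^2\,dx\le CJ^2\alpha k\le k/4,$$
provided $c_1$ is small. Hence $\|f\mathbb 1_A\|^2\ge\|f\|^2/2$ on a subspace of $\mathcal V$ of dimension at least $k/2$.

By Lemma 11(a), the map $u\mapsto\sum_bu_b\mathcal E_b^{-1/2}G_b$ from $\mathbb R^k$ to $L^2(A)$ therefore has at least $k/2$ squared singular values above a constant $c_3$. Since $\dim U\le k/4$, the Eckart–Young theorem yields
$$\sum_b\mathcal E_b^{-1}\operatorname{dist}_A^2(G_b,U)\ge c_3k/4.$$
This is a contradiction if $c_2<c_3/4$.

*Constructing $U'$.* It follows that the normals resolved at level $j$ lie in $Cn$ balls of radius $2^{-j}$. The same is trivially true for $j=0$. They thus admit a $t2^{-j}$-net $\mathcal N_j$ with at most $Ct^{1-d}n$ points. Let $U'$ be the span of all $G_{w',v}$ with $w'\in\bigcup_j\mathcal N_j$ and $v\in\mathbb R^d$. It has the stated dimension.

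Given $(w,v)$, let $j$ be the largest level at which it is resolved, and choose $w'\in\mathcal N_j$ within $t2^{-j}$ of $w$. By (7), the difference $G_{w,v}-G_{w',v}$ is supported in $\operatorname{Sl}(w,2^{-j-1})$ and has squared norm at most $Ct\,\mathcal E_{2^{-j}}(w,v)$. There are three cases.

- If $j=J$, then $\mathcal E_{2^{-j}}(w,v)\le2^{-J}\|v\|^2$.
- If $j<J$ and some $\operatorname{Sl}(w,2^{-i})$ with $i\le j+1$ is heavy, then the difference vanishes outside $E$.
- Otherwise the distance condition fails at level $j+1$, so $\mathcal E_{2^{-j}}\le8\mathcal E_{2^{-j-1}}\le C\operatorname{dist}_A^2(G_{w,v},U)$.

Each case gives the claimed bound. ∎

### 4.3 Proofs for Deep Networks

#### 4.3.1 Proof of Proposition 2

Let $\|u\|_n=\|u\|/\sqrt n$ and $f_k=f_{W(k)}$. Averaging over the output signs gives
$$\mathbb Ef_0(x)^2\le(2-2\cos\varepsilon)\,\mathbb E\|o_0^{L-1}\|^2\le\varepsilon^2.$$
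Call $x$ *good* if the conclusion of Lemma 10 holds at $x$, and that of Proposition 1 holds at $(x,x)$ and at every $(x,x_i)$. By (3), union bounds and Markov's inequality, the following hold with probability at least $1-\delta/2$.

1. The sample points are good, and their mutual distances exceed $r_*$.
2. The $r_*$-neighborhood of the sample has $\rho_x$-measure at most $n^{-5}$.
3. The points that are not good have $\rho_x$-measure at most $e^{-Q/2}$.
4. The empirical and population norms of $f_0$ are at most $n^{-3}$.

Along a segment in parameter space, each pre-activation is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. The chain rule therefore holds almost everywhere.

Let $\mathbf r_k=(y_i-f_k(x_i))_i$. Suppose that $W(k)$ and $W(k+1)$ are within distance $Q$ of $W(0)$. Integrating along the step gives, for good $x$,
$$f_{k+1}(x)-f_k(x)=\frac\eta n\sum_i\Big[K(x,x_i)+\kappa\mathbb 1\{k\ge T_0\}K^\varepsilon(x,x_i)+e_{k,i}(x)\Big]r_{k,i}.\tag{9}$$
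The gradients involved have norm at most $C\sqrt L$, and $\kappa\le\pi n/\varepsilon$. Hence $|e_{k,i}(x)|\le C(1+\kappa)\sqrt L\,m^{-1/10}\le n^{-3}$.

By (2) and (3), $\kappa K^\varepsilon$ equals $n\lambda$ on the diagonal and has modulus at most $n^{-3}$ at distances above $r_*$. Therefore
$$\mathbf r_{k+1}=(M_k+E_k)\mathbf r_k,\qquad M_k=I-\eta\hat K-\eta\lambda\mathbb 1\{k\ge T_0\}I,\qquad\|E_k\|_{op}\le2\eta n^{-3}\le\eta\lambda/2.$$
Since $0\preceq\hat K\preceq I$ and $\lambda T_0\le2$, we obtain $\|\mathbf r_k\|_n\le Ce^{-\lambda k/10}$. The length of the trajectory, including the next step, is then at most $C(1+\kappa)\sqrt L\,n\le Q$. By induction, the iterates stay within distance $Q$ of $W(0)$. They converge, and the bound on the training loss follows.

Define $\bar{\mathbf r}_0=\mathbf y$, $\bar{\mathbf r}_{k+1}=M_k\bar{\mathbf r}_k$ and $g_k(x)=\frac\eta n\sum_{j<k}\mathbf k_x^\top\bar{\mathbf r}_j$. Summing the geometric series shows that $g_k\to g$, with $\|g_k-g\|_\infty\le Cne^{-\lambda k/10}$.

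A product of $j$ consecutive matrices $M_k$ has norm at most $Ce^{-\lambda j/5}$. Hence
$$\sum_k\|\mathbf r_k-\bar{\mathbf r}_k\|_n\le Cn\Big(n^{-3}+n^{-3}\sum_k\|\mathbf r_k\|_n\Big)\le C/n.$$
By (9), $|f_k-f_0-g_k|\le C/n$ at good points outside the $r_*$-neighborhood of the sample. At the other good points, (2) and (9) give the bound $Cn^2$. At all remaining points, the operator norm bounds give $C^L\sqrt m+Cn$. Integrating and using items 2–4, we find $\|f_k-g_k\|_\rho^2\le C/n$ when $C_0$ is large. ∎

#### 4.3.2 Proofs of Proposition 3 and Theorem 4

We use Corollary 4.4 of Lin, Rudi, Rosasco and Cevher [17]. Consider a kernel bounded by one, bounded labels, and nonnegative filters that satisfy, for $u\in(0,1]$,
$$u^\alpha\mathcal G(u)\le C\lambda^{\alpha-1}\quad(0\le\alpha\le1),\qquad u^\alpha|1-u\mathcal G(u)|\le C\lambda^\alpha\quad(0\le\alpha\le\tau).$$
It suffices to take $\tau=1$ when $\beta\le1$, and $\tau=\beta+1$ otherwise. Under Assumptions 1 and 2 with $2\beta+\gamma>1$ and $\lambda=n^{-1/(2\beta+\gamma)}$, their result states that
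$$\|g-f_\rho\|_\rho\le Cn^{-\beta/(2\beta+\gamma)}\log^2(6/\delta)$$
with probability at least $1-\delta$.

Our filter satisfies $\mathcal G\le2/\lambda$ and
$$1-u\mathcal G(u)=(1-\eta u)^{T_0}\frac\lambda{u+\lambda}\in[0,1].$$
Both conditions therefore hold with $\tau=1$. If $T_0\ge1/\lambda$, the last expression is at most $e^{-\eta u/\lambda}$, so they hold for every $\tau$. Replacing $\delta$ by $\delta/2$ proves Proposition 3.

For $T\ge20\lambda^{-1}\log n$ we have $ne^{-\lambda T/10}\le1/n$. Theorem 4 follows from Propositions 2 and 3 and the triangle inequality. The case $T=\infty$ follows by continuity. ∎

### 4.4 Proofs for Shallow Networks

#### 4.4.1 Proof of Proposition 5

Let $\mathbf H$ be the Gram matrix of all $n$ inputs, and put $P=(\mathbf H+\mu)^{-1}$. Let $\phi_j(x)=\sum_iP_{ji}H(x,x_i)$. Block inversion gives
$$P_{nn}=\frac1{s(x_n)+\mu},\qquad\phi_n=\phi_{x_n}.$$
Averaging (4), we obtain $\mathbb P(\mu P_{nn}\ge1/2)\ge p/2$ or $\mathbb P(n\|\phi_n\|_\rho^2\ge\omega)\ge\omega/2$.

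The indices are exchangeable. A $[0,1]$-valued variable with mean at least $u$ is at least $u/2$ with probability at least $u/2$. Applying this to the fraction of indices with the relevant property gives
$$\mathbb P\Big(\frac\mu n\operatorname{tr}P\ge\frac p8\Big)\ge\frac p4\qquad\text{or}\qquad\mathbb P\Big(\sum_j\|\phi_j\|_\rho^2\ge\frac{\omega^2}4\Big)\ge\frac\omega4.\tag{10}$$

Both the residual vector and $f_T$ are affine in the labels. For the residual, the coefficient matrix is $(I-\mathbf H/n)^T$. For $f_T(x)$, the coefficient vector is
$$(\tilde\phi_j(x))_j=\frac1n\sum_{k<T}(I-\mathbf H/n)^k\,(H(x,x_i))_i.$$
For $u\in[0,1]$, the inequalities $1-Tu\le(1-u)^T\le(1+Tu)^{-1}$ imply
$$\frac\mu{nu+\mu}\le\frac p{16}+4(1-u)^{2T},\qquad\frac1n\sum_{k<T}(1-u)^k\ge\frac{p/32}{nu+\mu}.$$
For the first of these, distinguish the cases $Tu\ge1/2$ and $Tu<1/2$. On the first event in (10) we thus have $\frac1n\|(I-\mathbf H/n)^T\|^2\ge p/64$. On the second we have $\sum_j\|\tilde\phi_j\|_\rho^2\ge c\omega^2$.

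Condition on the inputs and the model. The noise variables $\xi_j$ are independent, centered and bounded by $2$, with variance at least $\sigma_0^2$. For vectors $u_0,\dots,u_n$ in a Hilbert space, put $Z=\|u_0+\sum_j\xi_ju_j\|^2$ and $\Sigma=\sum_{j\ge0}\|u_j\|^2$. Expanding gives $\mathbb EZ\ge\sigma_0^2\Sigma$ and $\mathbb EZ^2\le C\Sigma^2$. The Paley–Zygmund inequality gives $Z\ge\sigma_0^2\Sigma/2$ with probability at least $c\sigma_0^4$. Apply this to the residual in the first case and to $f_T-f_\rho$ in the second. ∎

#### 4.4.2 Proof of Proposition 6

Changing the density by bounded factors affects only constants, so we may take it to be uniform. We adjoin the linear functions to $U$ and $U'$, which lets us replace $F_{w,v}$ by $G_{w,v}$. We also adjoin $\mathcal B$ to $E$. Case (i) is then Lemma 13 with $\mathcal B_0=\varnothing$, since $\|F_{w,v}\|^2=\|v\|^2/(2d)$.

In case (ii), multiply all functions by $\|(z,1)\|$, which again affects only constants. Features become affine functions of $z$ restricted to half-spaces. This family is invariant under translations and dilations.

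*A local estimate.* Let $\Omega_1\subset\Omega_2\subset\Omega$ be concentric balls with radius ratio $N=C'J^2$, where $C'$ is a large constant. We claim that there are $E_1\subset\Omega_1$ and a space $U_1$ such that, for Lebesgue measure,
$$|E_1|\le CJ^{2d+2}|\mathcal B\cap\Omega_2|,\qquad\dim U_1\le CJt^{1-d}n,$$
and every feature satisfies
$$\operatorname{dist}^2_{\Omega_1\setminus E_1}(F,U_1)\le Ct\operatorname{dist}^2_{\Omega_2\setminus\mathcal B}(F,U)+C2^{-J}\|F\|^2_{L^2(\Omega_2)}.\tag{11}$$

By invariance, we may take $\Omega_1$ to be the unit ball. Transfer a function $f$ on $\Omega_2$ to the sphere by giving it the value $f(z)/\|(z,1)\|$ at $\pm(z,1)/\|(z,1)\|$. This increases norms and measures by at most a constant factor, and on $\Omega_1$ it preserves them up to constants. The part of the sphere that is not covered is a band $\mathcal B_0\subset\operatorname{Sl}(e_d,1/N)$.

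A feature whose hyperplane misses $\Omega_1$ is affine there, so it causes no error. The other features have $|w_d|\le1/\sqrt2$. Their slabs are transverse to the band, which gives
$$|\mathcal B_0\cap\operatorname{Sl}(w,r)|\le Cr/N\le c_1J^{-2}r.$$
Their active half-spaces contain a unit ball inside $\{\|z\|\le3\}$, so $\|v\|^2\le C\|F\|^2_{L^2(\Omega_2)}$. Lemma 13 now proves the claim.

*Patching.* The points of $\Omega$ within distance $t$ of its boundary have measure at most $Ct$. Choose a maximal $t/N$-separated set among the remaining points. Around each chosen point, take the balls $\Omega_1$ and $\Omega_2$ of radii $t/N$ and $t$. There are at most $C(N/t)^{d-1}$ such pairs, and the larger balls overlap at most $CN^{d-1}$ times.

Partition the union of the smaller balls into pieces, each contained in one of them. Let $U'$ be the direct sum of the spaces $U_1$ restricted to these pieces. Let $E$ consist of $\mathcal B$, the boundary layer and all the sets $E_1$. Summing (11) completes the proof. ∎

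#### 4.4.3 Proof of Proposition 7

**Part (a).** Since $s\le1$, we may assume $\mu<1$. Let $u(x)=(\mathbf H_-+\mu)^{-1}\mathbf h_x$, and let $U$ be the span of its $n-1$ coordinate functions. Expanding the square gives
$$\sum_b\Big(F_b(x)-\sum_{i<n}u_i(x)F_b(x_i)\Big)^2=s(x)-\mu\|u(x)\|^2\le s(x).\tag{12}$$
As kernels, $0\preceq R\preceq H$. Also, $\sum_b\|F_b\|_\rho^2\le1$.

For a large constant $C_*$, set
$$t=\exp\big(-C_*\sqrt{\Lambda\log\Lambda}\big),\qquad J=\lceil\log_2(e^\Lambda/t)\rceil,\qquad\omega=t^{2d+2}.$$
Suppose that $Y=\{x':n\|\phi_{x'}\|_\rho^2\ge\omega\}$ has measure less than $\omega$. Put $\psi(\tau)=\rho_x\{s>\tau\}$. We must show that $\psi(\mu)\le1/2$.

Fix $\tau\ge\mu$. Apply Proposition 6 with $\mathcal B=\{s>\tau\}$, and let $A=(E\cup Y)^c$. Let $R_A$ be the finite-rank operator with kernel $R$ on $L^2(A,\rho_x)$. For $x'\in A$ we have $s(x')+\mu\le2\tau$, so
$$\|R_A\|_{HS}^2\le4\tau^2\omega/n.$$
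Split the trace of $R_A$ between the restriction of $U'$ to $A$ and its orthogonal complement. On the complement, use $R\preceq H$. This gives
$$\int_As\,d\rho_x\le\sqrt{\dim U'}\,\|R_A\|_{HS}+\sum_b\operatorname{dist}_A^2(F_b,U').$$
The first term is at most $2\sqrt D\,t\tau$. By Proposition 6 and (12), the second is at most
$$Dt\int_{\mathcal B^c}s\,d\rho_x+D2^{-J}\le2Dt\tau.$$
Thus $\int_As\,d\rho_x\le4Dt\tau$. Markov's inequality on $A$, together with the bounds on $E$ and $Y$, yields
$$\psi(\sqrt t\,\tau)\le D\psi(\tau)+6D\sqrt t\qquad\text{for all }\tau\ge\mu.\tag{13}$$

Let $k$ be the least integer with $t^{k/2}\le\mu$. Since $\psi(1)=0$, iterating (13) gives $\psi(\mu)\le12D^k\sqrt t$. Moreover,
$$k\le1+\frac2{C_*}\sqrt{\frac\Lambda{\log\Lambda}},\qquad\log D\le C\log(C_*\Lambda).$$
For large $C_*$, these bounds imply $D^k\le t^{-1/4}$. Hence $\psi(\mu)\le12t^{1/4}\le1/2$.

**Part (b).** Divide the circle into $4n$ equal open arcs. At least half of them contain none of the points $\pm x_1,\dots,\pm x_{n-1}$. Fix such an arc $I$ and divide it into $144$ equal pieces. Pick $z_1,\dots,z_{72}$, in order, from the odd-numbered pieces, avoiding the finitely many breakpoints of the features. Write $R_{ij}=R(z_i,z_j)$.

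We claim that if all $R_{ii}$ are positive, then
$$|R_{ij}|>10^{-3}\min(R_{ii},R_{jj})\quad\text{for some }i\ne j.\tag{14}$$

As vectors, $z_i=\alpha_iz_{i-1}+\alpha_i'z_{i+1}$ with $\alpha_i,\alpha_i'\in[1/4,1]$. The functional
$$\Delta_iF=\alpha_iF(z_{i-1})-F(z_i)+\alpha_i'F(z_{i+1})$$
annihilates linear functions. A feature has at most one breakpoint in $I$. Therefore $(\Delta_i\otimes\Delta_j)H=0$ whenever $|i-j|\ge2$.

A feature with a breakpoint in $I$ is linear on each of the two arcs complementary to $I\cup(-I)$. The vectors $(\Delta_iH(\cdot,x_l))_i$, $l<n$, thus span a space of dimension at most four. So the matrix with entries $(\Delta_i\otimes\Delta_j)(R-H)$ has rank at most four.

Among four consecutive indices, one with the largest $R_{ii}$ dominates either its two left neighbors or its two right neighbors. Apply this to the nine windows $\{8l+3,\dots,8l+6\}$, $0\le l\le8$. We obtain five indices of the same type, at mutual distance at least five. By symmetry, assume that they dominate their left neighbors.

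On these five indices, consider
$$M_{ij}=(\Delta_{i-1}\otimes\Delta_{j+1})R=(\Delta_{i-1}\otimes\Delta_{j+1})(R-H).$$
The two functionals share an evaluation point only when $i=j$, and that point is $z_i$. If (14) fails, then
$$M_{ii}\ge\big(\tfrac1{16}-8\cdot10^{-3}\big)R_{ii},\qquad|M_{ij}|\le9\cdot10^{-3}R_{ii}\quad(j\ne i).$$
So $M$ is strictly diagonally dominant and has rank five. This contradiction proves (14).

Consequently, either some $s(z_j)\le\mu$, or $|\phi_{z_j}(z_i)|\ge10^{-3}/2$ for some $i\ne j$. Choose the $z_i$ independently and uniformly from their pieces. A union bound shows that one of the sets
$$\{x'\in I:s(x')\le\mu\},\qquad\{(x,x')\in I^2:|\phi_{x'}(x)|\ge10^{-3}/2\}$$
has relative measure at least an absolute constant. Since $\rho_x(I)=1/(4n)$, the second case gives $n\|\phi_{x'}\|_\rho^2\ge c$ for a constant fraction of $x'\in I$. Summing over the arcs proves (4). ∎

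#### 4.4.4 Proofs of Theorem 8 and Corollary 9

For Theorem 8(a), combine Proposition 5 with Proposition 7(a), taking $p=1/2$, $\mu=n/(64T)$ and $\Lambda=\log(64T)$. The factor $c\omega^2$ is absorbed by enlarging $C$. For Theorem 8(b), use Proposition 7(b) instead.

Corollary 9(a) is Theorem 4 with $L=2$, $\delta=1/n$ and $T=\lceil20\lambda^{-1}\log n\rceil=o(n)$.

For Corollary 9(b), the first alternative of Theorem 8 fails for large $n$. The second then forces $\omega_{T_n}\le2n^{-\alpha}$. The same argument with $\Lambda=\log192$ excludes $T_n\in\{1,2\}$, and $T_n=0$ is the case of zero step sizes. Hence $\log T_n\log\log T_n\ge c\log^2n$, which gives the stated bound. ∎

## 5. Discussion on the Scope of the Separation

*Biases and input geometry.* Assumption 4(ii) covers shallow networks with biases, and the proof applies equally to the unnormalized inputs $(z,1)$. The situation changes when neurons have biases and $z$ lies on a sphere. A hyperplane can then cut off an arbitrarily small cap, so one hidden layer already has localized features. For benign overfitting through localized initialization, see [19]. Theorem 8(a) shows that no initialization gives a polynomial rate in polynomial time for full-dimensional inputs. Theorem 4 places no condition on the geometry beyond Assumption 3.

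*Limitations.* The lower bounds concern linearized training and do not cover shallow networks that learn features. By Lemma 10, the deep network of Theorem 4 also stays in the kernel regime, so the two depths are compared within the same regime. For full-dimensional inputs with $d\ge3$, we exclude polynomial rates in polynomial time, but not consistency at a slower rate. The exponent in the width condition (3) is large and has not been optimized.

## 6. Conclusion

For ReLU networks in the kernel regime with full-dimensional inputs, two hidden layers are necessary and sufficient for polynomial-time GD to fit noisy labels while generalizing at the minimax rate. With nearly symmetric initialization, the last hidden layer estimates the regression function and the lower layers absorb the noise. A single hidden layer cannot divide the work in this way. It remains open whether the constant lower bound on the circle holds in every dimension, and whether the separation persists when the shallow network learns features.
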